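# A Short Proof of the Generalization Bound for Cross-Modality Contrastive Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-modality contrastive distillation trains a teacher on one modality, distills it into a student on another, and fits a predictor on the student's features. Lin et al. (2024) bound the resulting test risk by the total variation distance between the modalities, the training errors, and complexity terms. Their proof combines a Hellinger analysis of maximum likelihood, two uniform convergence arguments, and a Chernoff bound. We prove the same bound, with the same constants, by applying one deviation inequality to each of the three training steps. The Hellinger analysis is replaced by counting how often the sample falls in a single set. The only result we import is McDiarmid's inequality. Two examples show that the conventions on sampling and temperature that we make explicit cannot be dropped.

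## 1 Introduction

Cross-modality distillation transfers a representation from a modality with abundant data, such as images, to one with little data, such as sketches. The CMCD framework of Lin et al. (2024) does this without source labels. Its main guarantee, their Theorem 3.3, says that the transfer succeeds when the two modalities induce contrastive distributions that are close in total variation.

The longest part of their proof concerns the teacher. It bounds an exponential moment of the log-likelihood ratio, factorizes it into Hellinger affinities, passes to the Hellinger distance, and returns to total variation by Cauchy–Schwarz. The other two steps use separate tools.

This detour is unnecessary. Suppose that a candidate teacher is far from the truth in total variation. Then some set has very different probabilities under the two distributions, so its empirical frequency must be atypical for one of them. A sample that is atypical for the truth is rare. A sample that is atypical for the candidate is rare under the candidate. If maximum likelihood prefers the candidate on such samples, they are at least as rare under the truth. The teacher is therefore controlled by the concentration inequality already needed for the other two steps.

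Our contributions are the following.

- We give a complete proof of the CMCD bound from one deviation inequality, with no Hellinger distance and no moments of likelihood ratios.
- We shorten the remaining argument. The excess loss absorbs the separate Chernoff step, and the teacher is exchanged once instead of twice.
- We show that the printed bound needs the independence of pairs used in its original proof, and we determine the softmax temperatures for which its constant is valid.

## 2 Related Works

**Cross-modality distillation.** The framework, the theorem, and the reduction of downstream risk to distillation risk are due to Lin et al. (2024). We know of no other proof of their theorem. Tran et al. (2026) prove a different bound, for unpaired data, in terms of Wasserstein feature alignment and label alignment.

**Contrastive learning.** The closest earlier analysis is that of Ge et al. (2023), from which Lin et al. adapt their informative condition and take their likelihood bound. That bound follows the Hellinger approach of Wong and Shen (1995) and van de Geer (2000). Pairs that share data points are treated through U-statistics by Clémençon et al. (2008) and Waida et al. (2023).

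**Theoretical tools.** Our ingredients are classical, and the contribution is their use to shorten this proof. Lemma 3.1 is the standard Rademacher bound (Koltchinskii, 2001; Bartlett and Mendelson, 2002), and applying it to excess losses is also standard. The set on which we count is that of Scheffé (1947), used for density selection by Devroye and Lugosi (2001). Comparing a likelihood ratio rule with an arbitrary test is the argument of Neyman and Pearson (1933). Controlling likelihood ratios through exponentially accurate tests goes back to Schwartz (1965) and Le Cam (1973).

## 3 Methodology

**Notations.** Each instance has a view in the source modality $\mathcal A$ and a view in the target modality $\mathcal B$. Encoders in $\Phi_{\mathcal A}$ read the first view, and encoders in $\Phi_{\mathcal B}$ read the second. Predictors lie in $\Psi_{\mathcal B}$. The oracle models are $\phi_{\mathcal A}^*,\phi_{\mathcal B}^*,\psi_{\mathcal B}^*$.

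A contrastive input $\boldsymbol x\sim\mu$ is a tuple of instances whose first entry, the anchor, is distributed as a downstream input. Side information $s$ lies in a finite set $\mathcal S$. An encoder $\phi$ gives scores $g_\phi(\boldsymbol x,s)$ and a Gibbs distribution $\mathbb P_\phi$ with density

$$
p_\phi(\boldsymbol x,s)=\frac{\exp g_\phi(\boldsymbol x,s)}{\sum_{s'\in\mathcal S}\exp g_\phi(\boldsymbol x,s')}.
$$

Densities and integrals refer to the product of $\mu$ and counting measure. We identify distributions with their densities, so that $d_{TV}(p,q)=\frac12\int|p-q|=\int(p-q)_+$.

The bracketing number $N_{[]}(\mathcal P,\epsilon)$ is the least size of a family of functions that contains, for each $p\in\mathcal P$, some $u\ge p$ with $\int(u-p)\le\epsilon$. For i.i.d. $Z_1,\dots,Z_n\sim P$ and independent uniform signs $\sigma_i$, write

$$
Pf=\mathbb Ef(Z_1),\qquad P_nf=\frac1n\sum_i f(Z_i),\qquad R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_if(Z_i).
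$$

Models learned in earlier steps are held fixed inside $R_n$. Suprema and estimators are assumed measurable.

### 3.1 Framework of Contrastive Distillation

Lin et al. use two forms of the Gibbs model. They define the method by a softmax, and they compute its constant from a logistic model, through the identity $\ln\frac{1+e^B}{1+e^{-B}}=B$. We cover both. Let $p$ be the teacher's Gibbs density and $\phi$ the student.

- **Logistic form.** Here $\boldsymbol x=(x,x')$, $s\in\{0,1\}$, and $g_\phi=s\langle\phi(x),\phi(x')\rangle$. An observation $\boldsymbol x$ has loss $\mathcal L_{\rm CMD}=-\sum_s p(\boldsymbol x,s)\ln p_\phi(\boldsymbol x,s)$. Set $w=1$.
- **Softmax form.** Here $\boldsymbol x=(x,x_1,\dots,x_K)$, $s\in\{1,\dots,K\}$, and $g_\phi=\langle\phi(x),\phi(x_s)\rangle/\tau$. The loss is averaged over anchor–candidate pairs. Thus an observation is $(\boldsymbol x,s)$ with $s$ uniform, and $\mathcal L_{\rm CMD}=-p(\boldsymbol x,s)\ln p_\phi(\boldsymbol x,s)$. Set $w=1/K$.

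In both forms the distillation risk is

$$
C(p,\phi):=\mathbb E\,\mathcal L_{\rm CMD}(p,\phi)=-w\int p\ln p_\phi .
$$

Our proof applies to any scores and any $w>0$. They enter only through the weighted score range

$$
b:=w\sup_{\phi\in\Phi_{\mathcal B},\,\boldsymbol x,s,s'}\big(g_\phi(\boldsymbol x,s)-g_\phi(\boldsymbol x,s')\big).
$$

The algorithm uses three independent samples. As in the original proof, which factorizes expectations over pairs and applies McDiarmid's inequality pair by pair, the $n_{\mathcal A}^2$ and $m^2$ contrastive observations are i.i.d. Section 4.2 shows that the theorem fails without this convention.

**Step 1.** Draw $n_{\mathcal A}^2$ observations $Z_i=(\boldsymbol x_i,s_i)$ from $\mathbb P_{\phi_{\mathcal A}^*}$. The teacher $\hat\phi_{\mathcal A}$ minimizes the contrastive loss $-\sum_i\ln p_\phi(Z_i)$ over $\Phi_{\mathcal A}\ni\phi_{\mathcal A}^*$. In particular,

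$$
\prod_i p_{\phi_{\mathcal A}^*}(Z_i)\le\prod_i p_{\hat\phi_{\mathcal A}}(Z_i).\tag{1}
$$

**Step 2.** On $m^2$ observations with both views, choose a student $\hat\phi_{\mathcal B}\in\Phi_{\mathcal B}$ whose average loss $\mathcal L_{\rm CMD}$ against this teacher is at most $\epsilon_{\mathcal{AB}}$.

**Step 3.** On $n_{\mathcal B}$ i.i.d. labeled examples, choose $\hat\psi_{\mathcal B}\in\Psi_{\mathcal B}$ whose average downstream loss $\mathcal L(\hat\psi_{\mathcal B}\circ\hat\phi_{\mathcal B}(x),y)$ exceeds that of $\psi_{\mathcal B}^*\circ\hat\phi_{\mathcal B}$ by at most $\epsilon_{\mathcal B}$. Every $\epsilon_{\mathcal B}$-approximate empirical minimizer qualifies. For a nonnegative loss, so does every predictor with training loss at most $\epsilon_{\mathcal B}$.

### 3.2 Theoretical Analysis

We keep the assumption by which Lin et al. link the two losses.

**Assumption 3.1** ($\kappa^{-1}$-informative condition). For every $\phi\in\Phi_{\mathcal B}$ and every labeled example $(x,y)$,

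$$
\mathcal L(\psi_{\mathcal B}^*\circ\phi(x),y)\le\kappa\,\mathbb E\big[\mathcal L_{\rm CMD}(p_{\phi_{\mathcal B}^*},\phi)\mid\text{anchor }x\big].
$$

All three steps are controlled by the following inequality.

**Lemma 3.1.** Let $Z_1,\dots,Z_n\sim P$ be i.i.d., and let each $f\in\mathcal F$ take values in an interval of length $c>0$. For every $t>0$,

$$
\Pr\Big\{\sup_{f\in\mathcal F}(Pf-P_nf)\ge 2R_n(\mathcal F)+ct\Big\}\le e^{-2nt^2}.
$$

The proof is in Appendix A.1. A class with one member has $R_n=0$, and this case is enough for Step 1. From now on, fix $\delta\in(0,1)$ and put

$$
N=N_{[]}\big(\{p_\phi:\phi\in\Phi_{\mathcal A}\},\,1/n_{\mathcal A}^2\big),
$$

which we may assume finite.

**Lemma 3.2.** With probability at least $1-\delta/4$,

$$
d_{TV}(\mathbb P_{\hat\phi_{\mathcal A}},\mathbb P_{\phi_{\mathcal A}^*})\le3\sqrt{\frac{\ln(4N/\delta)}{n_{\mathcal A}^2}}.
$$

Appendix A.2 proves this by the counting argument of the introduction. We can now state the main theorem.

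**Theorem 3.3** (Lin et al., 2024, Theorem 3.3). Suppose that Assumption 3.1 holds, that both losses are bounded by $L$ in absolute value, and that $\langle\phi(x),\phi(x')\rangle\le B$ for all $\phi\in\Phi_{\mathcal B}$ and all $x,x'$. With probability at least $1-\delta$,

$$
\begin{aligned}
\mathbb E\,\mathcal L(\hat\psi_{\mathcal B}\circ\hat\phi_{\mathcal B}(x),y)\le{}&\kappa b\,d_{TV}(\mathbb P_{\phi_{\mathcal B}^*},\mathbb P_{\phi_{\mathcal A}^*})+\kappa\epsilon_{\mathcal{AB}}+\epsilon_{\mathcal B}\\
&+2\kappa R_{m^2}(\mathcal L_{\rm CMD}\circ\Phi_{\mathcal B})+2R_{n_{\mathcal B}}(\mathcal L\circ\Psi_{\mathcal B}\circ\hat\phi_{\mathcal B})\\
&+3\kappa b\sqrt{\frac{\ln(4N/\delta)}{n_{\mathcal A}^2}}+\kappa L\sqrt{\frac{2\ln(4/\delta)}{m^2}}+2L\sqrt{\frac{2\ln(4/\delta)}{n_{\mathcal B}}}.
\end{aligned}\tag{2}
$$

Moreover, $b\le B$ in the logistic form and $b\le 2B/(K\tau)$ in the softmax form.

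*Proof sketch.* Lemma 3.1, applied to excess losses, replaces $\hat\psi_{\mathcal B}$ by $\psi_{\mathcal B}^*$. Assumption 3.1 then passes to the distillation risk with teacher $\phi_{\mathcal B}^*$. Exchanging this teacher for $\hat\phi_{\mathcal A}$ costs at most $b$ times their total variation distance. The two lemmas bound what remains. The full proof is in Appendix A.3.

The bound printed by Lin et al. is (2) with $B$ in place of $b$. It follows in the logistic form, and in the softmax form whenever $K\tau\ge2$. For $K\tau<2$ the printed constant is false, as we show next, while (2) still holds.

## 4 Examples and Discussion

These examples explain our conventions. The proof of Theorem 3.3 does not use them.

### 4.1 The Role of the Temperature

Take the softmax form with any $K\ge2$ and $\tau>0$. Let the anchor $x$ be uniform on $\{\pm1\}$, with candidates $(x,-x,\dots,-x)$. Let each model class contain only its oracle, where

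$$
\phi_{\mathcal B}^*(x)=\sqrt{\tau/2}\,x,\qquad \phi_{\mathcal A}^*(x)=\sqrt\tau\,x.
$$

The target scores are $(\frac12,-\frac12,\dots,-\frac12)$, and the source scores are twice these. Hence $B=\tau/2$ and $b=1/K$. The source model gives more mass to the first candidate and less to every other, so

$$
C(p_{\phi_{\mathcal B}^*},\phi_{\mathcal B}^*)-C(p_{\phi_{\mathcal A}^*},\phi_{\mathcal B}^*)=b\,d_{TV}(\mathbb P_{\phi_{\mathcal B}^*},\mathbb P_{\phi_{\mathcal A}^*})>0.
$$

Use a constant label and a constant predictor with cross-entropy $C(p_{\phi_{\mathcal B}^*},\phi_{\mathcal B}^*)$. Assumption 3.1 holds with $\kappa=1$. Let $\epsilon_{\mathcal B}=0$, and let $\epsilon_{\mathcal{AB}}$ be the attained training loss.

As the sample sizes grow, $\epsilon_{\mathcal{AB}}$ converges in probability to $C(p_{\phi_{\mathcal A}^*},\phi_{\mathcal B}^*)$. The right side of (2) therefore converges to the left side, and no smaller coefficient can replace $b$. In particular, $B$ cannot replace it when $K\tau<2$.

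### 4.2 The Role of Independent Pairs

Suppose that Step 2 instead uses all $m^2$ pairs formed from only $m$ independent instances. Take the logistic form with instances uniform on $\{0,1\}$ and identical views. Let both oracle encoders be $\phi^*\equiv1$, and set

$$
\Phi_{\mathcal A}=\{\phi^*\},\qquad\Phi_{\mathcal B}=\{\phi^*,\phi'\},\qquad\phi'(x)=1-x.
$$

Let $h<\ln2$ be the entropy of a Bernoulli variable with mean $e/(1+e)$. The student $\phi^*$ has loss $h$ on every pair. The student $\phi'$ has loss $h$ on $(0,0)$ and $\ln2$ on the other pairs.

Use a constant label and a single predictor, with cross-entropy $h$ at feature $1$ and $\ln2$ at feature $0$. All other hypotheses hold with $\kappa=B=L=1$, $\epsilon_{\mathcal{AB}}=h$, and $\epsilon_{\mathcal B}=0$.

With probability $2^{-m}$, all instances equal $0$. Empirical minimization with ties broken toward $\phi'$ then returns $\phi'$, whose downstream risk is $(h+\ln2)/2$.

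Now take $\delta=2^{-m-1}$, $n_{\mathcal A}=m$, and $n_{\mathcal B}=m^2$. Two functions bounded by $1$ have Rademacher complexity at most $2/m$ on any $m^2$ observations. The right side of (2) is thus $h+O(m^{-1/2})$. For large $m$, the bound fails with probability at least $2\delta$.

## 5 Conclusion

One deviation inequality suffices for the CMCD generalization bound. Applied to indicators, it controls the teacher. Applied to distillation losses, it controls the student. Applied to excess downstream losses, it controls the predictor. This route gives no Hellinger estimate of the same order for the teacher, but the theorem does not need one.

## Appendix A: Detailed Proofs

We use one external result.

**McDiarmid's inequality** (McDiarmid, 1989). Let $G$ be a function of $n$ independent variables. If changing any one variable changes $G$ by at most $c/n$, then $\Pr\{G\ge\mathbb EG+ct\}\le e^{-2nt^2}$ for all $t>0$.

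### A.1 Proof of Lemma 3.1

Changing one observation changes $G=\sup_f(Pf-P_nf)$ by at most $c/n$. It therefore suffices to show that $\mathbb EG\le2R_n(\mathcal F)$. Let $(Z_i')$ be an independent copy of the sample. By Jensen's inequality and the exchangeability of $Z_i$ and $Z_i'$,

$$
\mathbb EG\le\mathbb E\sup_f\frac1n\sum_i\big(f(Z_i')-f(Z_i)\big)=\mathbb E\sup_f\frac1n\sum_i\sigma_i\big(f(Z_i')-f(Z_i)\big)\le2R_n(\mathcal F).\qquad\square
$$

### A.2 Proof of Lemma 3.2

Write $n=n_{\mathcal A}^2$, $p=p_{\phi_{\mathcal A}^*}$, $\hat p=p_{\hat\phi_{\mathcal A}}$, and $t=\sqrt{\ln(4N/\delta)/n}\ge1/n$.

Normalize the $N$ bracket functions to have integral one. This gives at most $N$ fixed densities, and one of them, $q$, satisfies $\hat p\le(1+1/n)q$. Hence $d_{TV}(\hat p,q)\le1/n\le t$. By (1) and $(1+1/n)^n\le e$, the sample also lies in

$$
E_q=\Big\{\prod_ip(Z_i)\le e\prod_iq(Z_i)\Big\}.
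$$

So $d_{TV}(\hat p,p)>3t$ forces $E_q$ to occur for one of these fixed densities with $d_{TV}(p,q)>2t$.

Fix such a $q$, and let $P,Q$ be the distributions with densities $p,q$. The set $D=\{p>q\}$ satisfies $P(D)-Q(D)>2t$. Let $T$ be the event that the sample frequency of $D$ is at most $P(D)-t$. Outside $T$, this frequency exceeds $Q(D)+t$. Therefore

$$
P^{\otimes n}(E_q)\le P^{\otimes n}(T)+e\,Q^{\otimes n}(T^c)\le(1+e)\,e^{-2nt^2}.
$$

The first inequality integrates the inequality defining $E_q$ over $E_q\setminus T$. The second is Lemma 3.1 for $\{\mathbf 1_D\}$ under $P$ and for $\{-\mathbf 1_D\}$ under $Q$. Summing over $q$ bounds the failure probability by $4Ne^{-2nt^2}=\delta^2/(4N)\le\delta/4$. $\square$

### A.3 Proof of Theorem 3.3

Write $r(\psi)=\mathbb E\,\mathcal L(\psi\circ\hat\phi_{\mathcal B}(x),y)$, $\hat p=p_{\hat\phi_{\mathcal A}}$, and $p_{\mathcal B}=p_{\phi_{\mathcal B}^*}$.

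Condition on the teacher and apply Lemma 3.1 to the distillation losses, with $c=2L$. By Step 2, with probability at least $1-\delta/4$,

$$
C(\hat p,\hat\phi_{\mathcal B})\le\epsilon_{\mathcal{AB}}+2R_{m^2}(\mathcal L_{\rm CMD}\circ\Phi_{\mathcal B})+L\sqrt{\frac{2\ln(4/\delta)}{m^2}}.\tag{3}
$$

Condition on the student and apply Lemma 3.1, with $c=4L$, to the excess losses $\mathcal L(\psi\circ\hat\phi_{\mathcal B}(x),y)-\mathcal L(\psi_{\mathcal B}^*\circ\hat\phi_{\mathcal B}(x),y)$. Subtracting a fixed function leaves the Rademacher complexity unchanged, because the signs have mean zero. By Step 3, with probability at least $1-\delta/4$,

$$
r(\hat\psi_{\mathcal B})\le r(\psi_{\mathcal B}^*)+\epsilon_{\mathcal B}+2R_{n_{\mathcal B}}(\mathcal L\circ\Psi_{\mathcal B}\circ\hat\phi_{\mathcal B})+2L\sqrt{\frac{2\ln(4/\delta)}{n_{\mathcal B}}}.\tag{4}
$$

To exchange the teacher, put $v(\boldsymbol x,s)=w\big(g_{\hat\phi_{\mathcal B}}(\boldsymbol x,s)-\min_{s'}g_{\hat\phi_{\mathcal B}}(\boldsymbol x,s')\big)\in[0,b]$. This differs from $w\ln p_{\hat\phi_{\mathcal B}}$ by a function of $\boldsymbol x$ alone, while $\hat p-p_{\mathcal B}$ sums to zero over $s$ for each $\boldsymbol x$. Thus

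$$
C(p_{\mathcal B},\hat\phi_{\mathcal B})-C(\hat p,\hat\phi_{\mathcal B})=\int(\hat p-p_{\mathcal B})\,v\le b\,d_{TV}(\hat p,p_{\mathcal B}).\tag{5}
$$

Average Assumption 3.1 over $(x,y)$, then use (5) and the triangle inequality:

$$
r(\psi_{\mathcal B}^*)\le\kappa\,C(p_{\mathcal B},\hat\phi_{\mathcal B})\le\kappa\,C(\hat p,\hat\phi_{\mathcal B})+\kappa b\,d_{TV}(p_{\mathcal B},p_{\phi_{\mathcal A}^*})+\kappa b\,d_{TV}(p_{\phi_{\mathcal A}^*},\hat p).
$$

Substitute this into (4), and apply (3) and Lemma 3.2. This gives (2) outside an event of probability at most $3\delta/4$.

Finally, taking $x'=x$ in the hypothesis gives $\|\phi(x)\|^2\le B$. All inner products therefore lie in $[-B,B]$, which yields both bounds on $b$. $\square$

## Appendix B: The CMC Loss

Lin et al. extend their theorem to the CLIP-type loss $\mathcal L_{\rm CMC}$. For this they use the informative condition for that loss together with their Assumption B.1. The latter bounds the change in $\mathcal L_{\rm CMC}$ under an exchange of teacher by the corresponding change in $\mathcal L_{\rm CMD}$.

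Apply that assumption, as they do, to the exchanges $\phi_{\mathcal B}^*\to\phi_{\mathcal A}^*$ and $\phi_{\mathcal A}^*\to\hat\phi_{\mathcal A}$. Adding the two inequalities and taking expectations bounds the change in CMC risk by the left side of (5). The rest of Appendix A.3 uses only boundedness of the distillation loss and the informative condition. Hence, under the same hypotheses, (2) holds with $\mathcal L_{\rm CMC}$ in place of $\mathcal L_{\rm CMD}$.
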